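# Taming Adversarial Errors in Cumulative Knowledge Processes Requires Distrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cumulative knowledge process, each new unit of knowledge builds on earlier ones and inherits their errors, and some authors check the units they use. Brandenberger, Marcussen, Mossel, and Sudan (COLT 2024) added a random fraction $q$ of adversarial authors to this model. They stated that bounded checks still eliminate all errors when $q$ is small. We show that this fails for every $q>0$, and we determine what robustness requires.

Call a check *sound* if it rejects a unit only after tracing it to an error. We prove that a sound local check must examine $\Omega(t/\log^3 t)$ of the $t$ existing units. Otherwise an adversary of any positive rate can invalidate almost the whole corpus, even if honest authors never err and always check.

Constant expected effort suffices once a check may also reject units that were built too quickly on their predecessors. For a broad class of growth rules, one such check keeps a constant fraction of the corpus valid whenever most authors are honest and check. The fraction is explicit, and even unlimited checking of ancestors cannot guarantee more. With a waiting period before citation and a few random spot checks, constant effort protects almost all correct honest work under *every* growth rule.

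## 1. Introduction

A noisy channel has a capacity, the best rate at which it carries information with a small probability of error. If no error at all is tolerated, the best rate can drop to zero [Sha56]. This paper establishes both phenomena for the accumulation of knowledge.

Papers rely on earlier papers and programs on earlier libraries, so one mistake can invalidate much later work. Ben-Eliezer, Mikulincer, Mossel, and Sudan [BEMMS23] asked whether a constant amount of checking per new unit can keep a constant fraction of such a corpus valid. They proved that it can for preferential attachment trees. Brandenberger, Marcussen, Mossel, and Sudan [BMMS24] then sought checks that do not depend on the details of the growth and that withstand adversarial authors.

We find that the answer depends on whether a check must prove a unit wrong before rejecting it. If it must, little can be saved over rechecking everything. If it need not, constant effort guarantees as much as unlimited effort.

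### 1.1 Cumulative Knowledge Processes

**Growth.** Units of knowledge are the nodes $0,1,2,\dots$ of a directed acyclic graph, named by their birth times. Each new node *cites* at most $\Delta$ earlier nodes, its parents. We count a node among its own ancestors.

**Errors.** A node is born conditionally true (CT) or conditionally false (CF), and this label is hidden. It is False if some ancestor was born CF, and True otherwise. With probability $q$ an adversary chooses the parents and label of the new node. Otherwise the node is *honest*, and it is CF with probability $\varepsilon$.

**Checking.** An honest author is *diligent* with probability $p$, and *lazy* otherwise. A diligent author examines some ancestors of her node and may *flag* some of them, that is, relabel them as proclaimed false (PF). Unflagged nodes are *live*, and only live nodes can be cited. Flags do not propagate to unexamined descendants.

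### 1.2 The family of processes

A *growth rule* gives the law of the parents of an honest node. It may depend on the entire history, including the hidden labels. Let $N_t$ be the number of live nodes after step $t$.

**Definition 1 (Spread growth).** A growth rule is *$\Lambda$-spread* if, given any history, an honest node $t$

1. cites each live node with probability at least $1/(\Lambda N_{t-1})$, and
2. for every $j$, cites one of the $j$ most recent nodes with probability at most $\Lambda j/N_{t-1}$.

In the *regular* models of [BMMS24], a bounded random number of parents are drawn independently. A live node with $d$ edges to live children has weight $\mathbf a(d)$, where $\mathbf a(0)\ge1$ and $0\le \mathbf a(d+1)-\mathbf a(d)\le b$. The total weight lies between $N_t$ and $(\mathbf a(0)+b\Delta)N_t$. The $j$ most recent nodes contain all of their own children, so they weigh at most $(\mathbf a(0)+b\Delta)j$. Hence every regular model is spread.

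A regular model stays spread if its weights are changed by bounded factors depending on age or height. It also stays spread if the first parent is drawn as usual and the others are arbitrary live ancestors of it. Such extensions were posed as open problems in [BMMS24].

### 1.3 Main results

The *cost* of a check is the expected number of examinations it makes. For $p>1/2$ put

$$\rho=\frac{(1-\varepsilon)\,\bigl(2p(1-q)-1\bigr)}{2p-1+\varepsilon(1-p)}. \tag{1}$$

This is positive exactly when diligent authors form a majority.

**Theorem 1 (Capacity, informal).** *If $p(1-q)>1/2$, then for every $\Lambda$ and $\delta>0$ a local check of constant cost keeps a fraction $\rho-\delta$ of all nodes True and live, under every $\Lambda$-spread growth rule and every adversary. No checking of ancestors, at any cost, guarantees more than $\max(\rho,0)$ for all spread rules.*

The formal version is Theorem 4. The check, which we call Distrust, searches to a random depth and treats a node that cites a very young node as an error. It therefore flags some True nodes. Apart from descendants of adversarial nodes, these make up at most a $\delta$ fraction of the corpus.

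These wrongful flags cannot be avoided. Call a check *sound* if it flags a node only after finding a path to it from a CF or PF node. All the checks in [BEMMS23, BMMS24] are sound.

**Theorem 2 (Failure of sound checks, informal).** *Let honest nodes choose one parent by uniform or preferential attachment and make no errors. For every $q>0$ and every sound local check of cost $o(t/\log^3t)$, an adversary using two parents per node can make almost all nodes False and live at any prescribed large time.*

The formal version is Theorem 8. The bound is tight up to the logarithmic factor, since examining all ancestors costs at most $t+1$.

Separately, Proposition 7 shows that for every $q>0$ an error can survive forever in every regular model, under any sound checking of ancestors. This contradicts [BMMS24, Theorem 7] (arXiv numbering) for $q>0$. Remark 1 locates the gap, which does not affect their results for $q=0$.

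Our last result drops all assumptions on the growth rule. In exchange, authors also check a few uniformly random nodes.

**Theorem 3 (Arbitrary growth, informal).** *Fix any $p>0$, $q<1$ and $\gamma,\delta>0$. A check of constant cost keeps all but $\delta t$ of the correctly derived honest nodes True and live, under every growth rule and adversary, provided honest authors cite a node only after the corpus has grown by a factor $e^\gamma$ since its birth. If examinations can overlook errors, a waiting time of $o(t)$ steps is not enough.*

The formal version is Theorem 11. In an exponentially growing literature, the condition amounts to a fixed delay in calendar time.

### 1.4 Related work

The closest earlier guarantees are [BEMMS23, Theorem 2.7] and [BMMS24, Proposition 9]. They bound the expected proportion of live False nodes when $q=0$ and $p$ is large. Theorem 1 holds almost surely, allows adversaries, and has a matching converse. Exponential potentials were introduced to this subject in those papers. Theirs are exponential in a node's distance from an error. Ours is exponential in the height of the tree below the node.

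**Distributed ledgers.** An attack by a separately grown subgraph resembles the parasite chain attack on DAG-based ledgers. Penzkofer et al. [PKC+20] proposed detecting such chains by their atypical shape, which is close in spirit to Distrust. The majority condition recalls Nakamoto's [Nak08]. Those works concern agreement among conflicting histories, rather than the cost of finding hidden errors.

**Noisy computation.** Logarithmic redundancy is classical for noisy circuits [vN56, DO77], and the lower bound in Theorem 3 is of this kind. Augustine et al. [AHK+26] execute task graphs with a majority of adversarial workers, using a reliable supervisor who knows the graph.

**Borrowed techniques.** Searches of random size with small expected cost appear in sublinear algorithms [CRT05]. Our adversary uses path copying from persistent data structures [DSST89].

### 1.5 Open problems

**Cost and accuracy.** Our proof gives cost $e^{O(1/\delta)}$ in Theorem 1. Is a polynomial in $1/\delta$ possible? Can $\rho$ be approached with a cost that is bounded in the worst case?

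**Particular growth rules.** The rate $\rho$ is optimal in the worst case over spread rules. We do not know the best rate for uniform or preferential attachment.

**Richer access.** Theorem 2 concerns searches that move from a node to its parents. What does soundness cost if a search can also list the children of a node?

### 1.6 Proof sketches

**Proof of Theorem 1.** Distrust imposes a speed limit: the height of a hidden tree of errors grows by at most one per waiting period. The adversary can still make the tree very wide. But a wide tree attracts many checks, and one of them will be unusually deep. A potential that is exponential in height captures both effects, and shows that almost every check that starts below an error succeeds. The rate then follows by counting.

**Proof of Theorem 2.** The adversary puts each error behind a sequence of large binary trees, in each of which only one leaf leads onward. Different errors share almost all of these trees, so an error costs only polylogarithmically many insertions. Few searches cross a whole tree, so flags advance slowly. Meanwhile the descendants of the errors outgrow the True nodes.

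**Proof of Theorem 3.** The same potential applies, with spot checks replacing the first condition of Definition 1. Almost every error is then caught during its waiting period.

## 2. The family of Cumulative Knowledge Processes

**Definition 2 (Process).** Fix $\Delta\ge1$, $q,\varepsilon\in[0,1)$ and $p\in(0,1]$. Node $0$ is CT and cannot be flagged. Step $t\ge1$ adds node $t$, with at most $\Delta$ parents, all live.

1. With probability $q$, independently of the past, the step is adversarial. The adversary, who knows the whole history, chooses the parents and the label. No check is run.
2. Otherwise the growth rule draws the parents. Two fresh independent coins then make the node CF with probability $\varepsilon$ and its author diligent with probability $p$. A diligent author runs the check.

**Definition 3 (Checks).** *Opening* a node reveals its parents, in order of birth, and whether it is PF. If the node is CF, each opening notices the error independently with a fixed probability $p_e\in(0,1]$.

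A *check* opens nodes adaptively, using fresh coins and what its earlier openings revealed. It then flags some of the opened nodes, and for this decision it may also consult a public clock. It leaves no other record.

- Its *cost* $Q(t)$ is its largest expected number of openings over all labeled graphs on $\{0,\dots,t\}$ with at most $\Delta$ parents per node.
- It is *local* if it opens only node $t$ and parents of opened nodes.
- It is *sound* if every node it flags is reached by a path of opened nodes from a PF node or a noticed CF node.

A *clock* is a sequence $0=\tau_0<\tau_1<\cdots$ whose increment $\eta_t=\tau_t-\tau_{t-1}$ is determined before step $t$ and satisfies $\eta_t\le1/N_{t-1}$. Given $\gamma>0$, a node $v$ is *hasty* if $\tau_v-\tau_u<\gamma$ for some parent $u$.

**Definition 4 (Distrust).** The parameters are a clock, $\gamma>0$, and positive integers $k,\ell,L$. The diligent author of node $t$ has a set of at most $L$ *sites*. These are older live nodes, and they include her parents.

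1. She draws a radius $K\ge k$ with $\mathbf P\{K\ge k+j\}=(2\Delta)^{-j}$ for $j\ge0$.
2. She opens node $t$, and all ancestors within distance $K$ of a site, $\ell$ times each.
3. She flags every node reached by a path of opened nodes (possibly of length zero) from a node that is PF, hasty, or noticed to be CF.

The cost is at most $\ell\bigl(1+L\sum_{i\ge0}\Delta^i\,\mathbf P\{K\ge i\}\bigr)\le\ell\bigl(1+L(k+2)\Delta^k\bigr)$. If the sites are just the parents, the check is local.

Call a node *faulty* if it was born CF or is hasty. Call it *bad* if it has a faulty ancestor, and *good* otherwise. By induction, Distrust flags only bad nodes. So good nodes are True and stay live forever.

Let $\mathcal F_t$ be the history through step $t$. We use the strong law for martingales [HH80, Theorem 2.18]: if $X_s$ is adapted and $\sum_s\mathbf E X_s^2/s^2<\infty$, then $\sum_{s\le t}(X_s-\mathbf E\{X_s\mid\mathcal F_{s-1}\})=o(t)$ almost surely. In particular, this holds for bounded $X_s$.

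## 3. Proof of the Capacity Theorem

**Theorem 4 (Capacity).** *Let $p>1/2$ and $\delta>0$, and let $\rho$ be given by (1).*

*(a) Suppose $p(1-q)>1/2$. For all $\Delta$ and $\Lambda$ there is a local check of bounded cost with the following property. For every $\Lambda$-spread growth rule and every adversary, almost surely, at all large times $t$:*

- *(i) at least $(\rho-\delta)t$ nodes are True and will never be flagged;*
- *(ii) at most $(q+\varepsilon(1-p)+\delta)t$ nodes are False and live;*
- *(iii) at most $\delta t$ flagged nodes are True and have no adversarial ancestor.*

*(b) For every $q$ there are a spread growth rule and an adversary, both using one parent per node, with the following property. Suppose each diligent author flags only ancestors of her node, using any amount of effort and information. Then, almost surely, at most $(\max(\rho,0)+\delta)t$ nodes are True at all large times $t$.*

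**Reach potential.** Consider any process run with Distrust. A bad node that is not faulty has a bad parent, and we designate one such parent at its birth. The *bad forest* at time $t$ consists of the live bad nodes, each joined to its designated parent if it has one and that parent is live. Thus a root of the forest is faulty or has a PF parent.

Let $d(v)$ be the distance from $v$ to its root, and let $P(v)$ be the set of $d(v)+1$ nodes on that path. The *reach* of $u$ at time $t$ is

$$R(u)=\max_{v:\,u\in P(v)}\Bigl(d(v)-d(u)+\min\Bigl\{1,\frac{\tau_t-\tau_v}{\gamma}\Bigr\}\Bigr).$$

For a base $B\ge4\Delta$, put

$$\Phi_t=\sum_u\bigl(B^{R(u)}-1\bigr),\qquad V(v)=\sum_{u\in P(v)}\bigl(B^{R(u)}-1\bigr),$$

where the first sum runs over the forest.

### 3.1 Almost every check succeeds

A bad site $v$ at step $t$ is *cleared* if $K\ge d(v)+1$ and, in case its root is CF, the error there is noticed. Here the forest is taken at time $t-1$. When $v$ is cleared, all of $P(v)$ is flagged. If $v$ is a parent of $t$, then $t$ is flagged too.

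Let $Y_t$ count the pairs $(s,v)$ with $s\le t$ such that $v$ is a bad site at step $s$ and is not cleared. Steps without a diligent author have no sites.

**Lemma 5.** *For all $c,\gamma,\delta>0$ and $L$, the following holds once $k$ and $\ell$ are large enough in terms of $c,\gamma,\delta,L,\Delta,p_e$. If every live node is a site at every step $t$ with conditional probability at least $c\eta_t$, then $\limsup Y_t/t\le\delta$ almost surely.*

Write $\pi(d)=\mathbf P\{K\ge d+1\}$. Then $\pi(d)=1$ for $d<k$, and $\pi(d)\ge(2\Delta)^{-d}$ for all $d$. The next inequality compares the growth of the potential with what the checks remove.

**Lemma 6.** *If $m\ge1$ is an integer and $k\ge2m$, then at every time $t$,*

$$\sum_uB^{R(u)}\le B^mN_t+\frac4m\sum_v\pi(d(v))V(v).$$

*Proof.* Let $\Sigma=\sum_v\pi(d(v))V(v)$. Nodes with $R(u)<m$ contribute at most $B^mN_t$ to the left side.

Suppose $R(u)\ge m$ and $d(u)<m$. Then the forest has a downward path of $m$ nodes starting at $u$. Each node $v$ on it has $d(v)<k$, so $\pi(d(v))=1$. Also $V(v)$ contains the term $B^{R(u)}-1\ge B^{R(u)}/2$. Hence these nodes $u$ contribute at most $2\Sigma/m$.

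Finally, suppose $d=d(u)\ge m$. The root of $u$ has reach at least $d+R(u)$, so

$$\pi(d)V(u)\ge\tfrac12(2\Delta)^{-d}B^{d+R(u)}\ge\tfrac12\,2^{d}B^{R(u)}\ge\tfrac m2B^{R(u)}. \tag{2}$$

These nodes also contribute at most $2\Sigma/m$. ∎

*Proof of Lemma 5.* Let $\nu=(1-p_e)^\ell$, and take $\ell$ large enough that $\nu\le1/2$. Fix a step $t$, and evaluate $d,R,V$ at time $t-1$. Let $X_t$ be the sum of $V(v)$ over the cleared sites, and let $x_t=\mathbf E\{X_t\mid\mathcal F_{t-1}\}$. Given the sites, a bad site $v$ is cleared with probability at least $\pi(d(v))/2$. Therefore

$$x_t\ge\frac{c\eta_t}{2}\sum_v\pi(d(v))V(v). \tag{3}$$

We split the step into three parts.

1. *The clock advances.* Each reach grows by at most $\min(1,\eta_t/\gamma)$. Since $B^y-1\le By$ for $y\in[0,1]$, the potential grows by at most $(B\eta_t/\gamma)\sum_uB^{R(u)}$.
2. *Node $t$ is born.* If it is bad, it has reach $0$ and contributes nothing. If it has a designated parent $u$, then it is not hasty, so the age term of $u$ already equals $1$ and no reach changes. Thus **a birth never changes the potential**, whoever chooses the parents.
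3. *Flags are placed.* No remaining reach increases, and the path $P(v)$ of each cleared site disappears. There are at most $L$ sites, so the potential drops by at least $X_t/L$.

Take $m=\lceil16LB/(c\gamma)\rceil$ and $k\ge2m$. By Lemma 6, (3) and $\eta_tN_{t-1}\le1$,

$$\Phi_t-\Phi_{t-1}\le\frac{B^{m+1}}\gamma+\frac{x_t}{2L}-\frac{X_t}L.$$

Put $A=2LB^{m+1}/\gamma$, which does not depend on $k$. Since $\Phi_0=0\le\Phi_t$,

$$\sum_{s\le t}X_s\le\frac{At}2+\frac12\sum_{s\le t}x_s. \tag{4}$$

Each $X_s$ is bounded in terms of $s$, so taking expectations gives $\sum_{s\le t}\mathbf EX_s\le At$.

To obtain an almost sure bound, fix $B=4\Delta$. Take $k$ large enough that the argument also applies to the base $B'=4B^2$, and mark the corresponding quantities with primes. If $o$ is the root of $v$, then $d(v)\le R(o)$, so $V(v)\le(d(v)+1)B^{R(o)}\le(2B)^{R(o)}$. Hence $V(v)^2\le V'(v)+1$, and $X_s^2\le L(X_s'+L)$.

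It follows that $\sum_{s\le t}\mathbf EX_s^2=O(t)$, so $\sum_s\mathbf EX_s^2/s^2<\infty$. The strong law and (4) now give $\sum_{s\le t}x_s\le At+o(t)$ almost surely.

By (2), a bad site with $d(v)\ge k$ contributes at least $2^{k-2}$ to $X_s$ in conditional expectation. So the conditional expected number of such sites at step $s$ is at most $2^{2-k}x_s$. Any other bad site fails to be cleared with probability at most $\nu$. A second use of the strong law gives

$$\limsup Y_t/t\le2^{2-k}A+L\nu,$$

which is at most $\delta$ for large $k$ and $\ell$. ∎

### 3.2 Achieving the rate

*Proof of Theorem 4(a).* Run Distrust with $\eta_t=1/N_{t-1}$ and with the parents as sites. Lemma 5 applies with $L=\Delta$ and $c=p(1-q)/\Lambda$.

Let $S_t$ count the hasty honest nodes up to time $t$. Let $j_s$ be the number of nodes $u<s$ with $\tau_s-\tau_u<\gamma$. These are the $j_s$ most recent nodes, so an honest node $s$ is hasty with probability at most $\Lambda j_s\eta_s$. Each node $u$ contributes less than $\gamma$ to $\sum_sj_s\eta_s$. Hence $S_t\le\Lambda\gamma t+o(t)$ almost surely.

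Given $\zeta>0$, we can therefore choose $\gamma$, and then $k$ and $\ell$, so that almost surely

$$S_t+2Y_t+\nu t\le\zeta t\quad\text{for all large }t.$$

Call an honest node *exposed* if it has a bad parent. Let $E_t$ and $U_t$ count the exposed and unexposed honest nodes, so that $E_t+U_t=(1-q)t+o(t)$. The number $b_t$ of live bad nodes changes as follows.

- An adversarial node, or a lazy exposed node, adds at most $1$.
- A diligent exposed node that clears a bad parent is flagged along with that parent, so $b_t$ drops by at least $1$. If it clears none, it adds at most $1$, and $Y_t$ increases.
- An unexposed node adds at most $1$. It does so only if it is hasty, or if it is CF and its author is lazy or overlooks the error.

The coins are independent of the parents, so the strong law gives

$$0\le b_t\le qt-(2p-1)E_t+\varepsilon(1-p)U_t+S_t+2Y_t+\nu t+o(t). \tag{5}$$

False nodes are bad, so this proves (ii) when $\zeta<\delta$. Substituting for $E_t$ gives

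$$\bigl(2p-1+\varepsilon(1-p)\bigr)U_t\ge\bigl(2p(1-q)-1-\zeta\bigr)t-o(t).$$

An unexposed CT node that is not hasty is good. There are at least $(1-\varepsilon)U_t-S_t-o(t)$ of these, which proves (i) for small $\zeta$.

For (iii), let $\mathcal H$ be the smallest set that contains the hasty honest nodes and every honest node with a parent in $\mathcal H$. All its nodes are bad, and it contains every node counted in (iii). Let $E'_t$ count the honest nodes with a parent in $\mathcal H$. Tracking the number of live nodes of $\mathcal H$ as above gives

$$0\le S_t-(2p-1)E_t'+2Y_t+o(t).$$

So $\mathcal H$ has at most $S_t+E'_t\le\zeta t+\zeta t/(2p-1)+o(t)$ nodes at time $t$. ∎

### 3.3 The converse

*Proof of Theorem 4(b).* Fix a small $\kappa>0$. The adversary always inserts a CF child of node $0$. An honest step $t$ is of one of three kinds.

- With probability $\kappa$ it is *uniform*: its parent is a uniformly random live node.
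- Otherwise, if some live False node has index at most $(1-\kappa)t$, it is *targeted*: its parent is the oldest live False node.
- Otherwise it is *free*: its parent is node $0$.

Only uniform steps can cite one of the $j$ most recent nodes when $j<\kappa t$. Since $N_{t-1}\le t$, the rule is $(1/\kappa)$-spread.

Let $E_t$ and $U_t$ now count the targeted and free steps, and let $b_t$ count the live False nodes. A targeted step flags at most one older False node, and a free step flags none.

A node that was not born in a uniform step has at most one live False proper ancestor. So among the older False nodes flagged in a single step, all but two were born in uniform steps. Hence uniform steps flag at most $3\kappa t+o(t)$ older False nodes in total. Almost surely,

$$\begin{aligned}b_t&\ge qt-(2p-1)E_t+\varepsilon(1-p)U_t-3\kappa t-o(t)\\&\ge\bigl(2p-1+\varepsilon(1-p)\bigr)U_t-\bigl(2p(1-q)-1+3\kappa\bigr)t-o(t).\end{aligned}$$

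If step $s$ is free, then $b_s\le\kappa s+1$. Applying the inequality at the last free step $s\le t$ gives

$$(1-\varepsilon)U_t\le\Bigl(\max(\rho,0)+\frac{4\kappa}{2p-1}\Bigr)t+o(t).$$

At most $(1-\varepsilon)U_t+\kappa t+o(t)$ nodes are True, so a small $\kappa$ proves the claim. ∎

## 4. Proof of Error Survival under Sound Checks

### 4.1 Survival of a single error

**Proposition 7.** *Consider any regular model with $q>0$. Suppose that a check flags only False ancestors of the new node. Then some adversary, using one parent per node, plants an error that with probability at least $1/2$ has a live descendant at all later times.*

*Proof.* At odd steps, and whenever it is otherwise idle, the adversary inserts a CT child of node $0$. These nodes are never flagged. Take $t_0$ large. With probability at least $3/4$, the odd steps alone supply at least $qt/4$ such nodes at all times $t\ge t_0$. Condition on a set of odd adversarial steps with this property.

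For $t>t_0$, an honest step $t$ then cites a given node of out-degree at most $1$ with probability $O(1/t)$. It cites two given such nodes with probability $O(1/t^2)$.

At its first even step after $t_0$, the adversary inserts a CF node $y$. It *repairs from $y$* by giving $y$ two children at its next two even steps. It then waits until an honest node cites one of these children, repairs from the other, and continues in this way.

Say the strategy fails if, during a repair, an honest node cites the starting node or its first child, or if both waiting children are cited in the same step. A node without honest descendants cannot be flagged, so the error survives unless the strategy fails.

Apart from the first repair, a repair starts at step $t$ with probability $O(1/t)$. A repair lasts $O(1/q)$ steps on average, so one that starts at step $t$ fails with probability $O(1/t)$. The total failure probability is $O(1/t_0)+\sum_{t>t_0}O(1/t^2)$, which is below $1/4$ for large $t_0$. ∎

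**Remark 1.** The supermartingale estimate in [BMMS24, Section 3.2] adds up the drifts of the components of a potential $\Phi$ using their attachment weights $Z_u$. The correct factors are the probabilities $Z_u/Z$, where $Z$ is the total weight. The decrease that the argument guarantees at an honest step is then of order $\Phi/Z$. For large $Z$, this does not offset an adversarial increase of order $\Phi$.

### 4.2 Collapse of the corpus

One surviving error need not do much harm. The next theorem shows that the damage can be nearly total.

**Theorem 8 (Failure of sound checks).** *Let $\Delta=2$, $\varepsilon=0$, $q>0$ and $p\le1$. Let each honest node choose one parent with $\mathbf a(d)=1+\beta d$, where $\beta\ge0$. Fix $\delta>0$ and a sound local check of cost $Q(t)=o(t/\log^3t)$. For every large $T$ there is an adversary such that, with probability at least $1-\delta$, at time $T$ at most $\delta T$ nodes are True and at most $\delta T$ nodes are flagged.*

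**Parameters.** Fix $\alpha\in(0,1/2)$ with $9(1+2\beta)\alpha^q\le\delta^2/2$, and let $T_0=\lfloor\alpha T\rfloor$. Constants $C$ and $O(\cdot)$ may depend on $\alpha,\beta,q$.

Let $Q=\max(1,\max_{t\le T}Q(t))$. Choose $\omega=\omega(T)\to\infty$ with $\omega\le\log T$ and $\omega^4Q\log^3T=o(T)$. Set

$$J=\lceil\omega\log T\rceil,\qquad h=\Bigl\lfloor\log_2\frac T{\omega J}\Bigr\rfloor,\qquad W=\Bigl\lfloor\frac T{\omega J\log T}\Bigr\rfloor.$$

Then

$$J(2^h+Wh)=O(T/\omega),\qquad h=o(J),\qquad TQ/2^h=o(W). \tag{6}$$

**The planned graph.** There are $J$ *stages* and $W$ *threads*.

For each stage $j$ and each $0\le i<h$, there is a *decoy*: a complete binary tree of height $i$, in which the two parents of a node are one level closer to the leaves. Its leaves are children of node $0$, and its final node is $s_{j,i}$.

Thread $g$ has nodes $f_{g,j,0},\dots,f_{g,j,h}$ in stage $j$. The parents of $f_{g,j,i+1}$ are $f_{g,j,i}$ and $s_{j,i}$. The *needle* $f_{g,j,0}$ has the single parent $f_{g,j-1,h}$, or node $0$ if $j=1$. The needles of stage $1$ are CF, and all other nodes are CT.

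Thus the ancestors of $f_{g,j,h}$ in stage $j$ form a complete binary tree with $2^h$ leaves, one of which is the needle. *Level $i$* of stage $j$ consists of the nodes $f_{g,j,i}$ and the decoy nodes at distance $i$ from the leaves.

**The adversary.** It acts in three phases.

1. Up to time $T_0$, it inserts CT children of node $0$.
2. It then inserts the planned graph, stage by stage and level by level. Within each level it uses an independent uniformly random order. Let $\sigma$ denote these orders, and let $T_1$ be the time at which the phase ends.
3. It then inserts CT children of the nodes $f_{g,J,h}$, cycling through the threads. These children form stage $J+1$ of their thread.

If a required parent has been flagged, the adversary *abandons* that thread. It replaces the current node and all later nodes of the thread by CT children of node $0$.

By soundness, True nodes are never flagged. So the decoys stay live, and the total attachment weight $Z_t$ is at least $T_0$ for $t\ge T_0$.

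With probability $1-o(1)$, the set of adversarial steps satisfies

$$T_1-T_0=O(T/\omega),\qquad\sum_{\text{honest }t\in(T_0,T]}\frac1t\le(1-q)\ln\frac1\alpha+1. \tag{7}$$

We condition on such a set from now on.

**Weights.** For a nonempty set $X$ of thread nodes, let $e(X)$ be the number of planned edges leaving its nodes. Let $D(X)$ consist of $X$ and the honest nodes whose nearest adversarial ancestor lies in $X$. Put

$$w_t(X)=|X|+\beta e(X)+(1+\beta)\,\#\{\text{honest nodes of }D(X)\text{ at time }t\}.$$

This bounds the attachment weight of $D(X)$, even if flagged nodes are counted. At each step it either stays fixed or grows by $1+\beta$, the latter with probability at most $w_{t-1}(X)/T_0$. Its first two moments therefore grow by a factor of at most $1+C/T$ per step, and

$$\mathbf E\,w_T(X)^i\le C\bigl(|X|+\beta e(X)\bigr)^i\qquad(i=1,2). \tag{8}$$

Write $D_{g,j}$ for $D(X)$ when $X$ is stage $j$ of thread $g$. A check by a node of $D_{g,j}$, with $j\ge2$, is a *leap* if the same check, run with the same coins and with all labels replaced by CT, opens the needle $f_{g,j-1,0}$.

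**Lemma 9.** *The expected number of leaps up to time $T$ is $o(W)$.*

*Proof.* A *route* consists of a thread node $x$ in a stage $j\ge2$ and honest steps $t_1<\dots<t_i\le T$. It *occurs* if $x$ is inserted as planned and $x,t_1,\dots,t_i$ is a directed path. In that case the graph on the ancestors of $t_i$, with its birth times, is determined by the route and $\sigma$.

Let $\varphi(\sigma)$ be the probability that the check on this graph is a leap. Set $\varphi(\sigma)=0$ if $\sigma$ places $x$ after $t_1$. We claim that $\mathbf E\varphi(\sigma)\le Q/2^h$ for every fixed route.

Condition on the orders in all stages other than $j-1$. Condition also on the binary tree of ancestors of $x$ in stage $j-1$, viewed as a graph on birth times with the needle unmarked. Automorphisms of this tree preserve levels and act transitively on its leaves. So the needle is uniform among the $2^h$ leaves.

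Until it opens the needle, the check behaves as it would if all these leaves were children of node $0$. That graph does not depend on the position of the needle, and on it the check opens at most $Q$ nodes on average. This proves the claim.

Flags can make the growth depend on $\sigma$, so we need a bound on the probability of a route that holds for every $\sigma$. Given $\sigma$ and the history up to the birth of a node $u$ on the route, the expected weight of $u$ at any later time is at most $(1+\beta e(u))(1+\beta/T_0)^T$. Here $e(u)=0$ if $u$ is honest. A given later honest step therefore cites $u$ with probability at most $C(1+\beta e(u))/T$. Conditioning successively along the route gives

$$\mathbf P\{\text{the route occurs}\mid\sigma\}\le(1+\beta e(x))(C/T)^i.$$

These bounds do not depend on $\sigma$. Their sum over all routes is at most $(1+C/T)^T\sum_x(1+\beta e(x))=O(T)$. So the expected number of leaps is $O(TQ/2^h)$, which is $o(W)$ by (6). ∎

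The *front* $F$ of a thread is the largest stage in which the thread has a flagged node, or $1$ if there is none. The thread is *broken* if, by time $T$, it is abandoned, has a leap, or has $F\ge J-1$.

**Lemma 10.** *Before the first leap in thread $g$, a check from $D_{g,j}$ flags nothing unless $j\le F+1$. The expected number of broken threads is $o(W)$.*

*Proof.* We prove the first claim by induction on time. Suppose $j\ge F+2$. The front is nondecreasing, so no earlier check from $D_{g,j}$ flagged anything. No other check can flag an honest node of $D_{g,j}$. The nodes of the thread in stages $j-1$ and $j$ are CT, and so are the decoys and node $0$.

The check therefore sees only CT labels until it opens the needle of stage $j-1$. It is not a leap, so it never opens that needle. By soundness it flags nothing.

Consequently, before a leap, the front advances by at most one stage at a time, and only when an honest node cites a node of $D_{g,F+1}$.

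Let $\lambda=\sqrt{hJ}$. Call a stage $2\le j\le J-1$ of the thread *heavy* if its value of $w_T$ exceeds $\lambda$. By (8), the expected number of heavy stages is $O(Jh/\lambda)$. An advance into any other stage requires citing a set whose current weight is at most $\lambda$. Such advances have probability at most $\lambda/T_0$ per step, so their expected number is $O(\lambda)$. Reaching stage $J-1$ takes $J-2$ advances. By Markov's inequality, this happens without a leap with probability $O(\sqrt{h/J})=o(1)$.

For a thread to be abandoned in phase 2, an honest node must cite its newest node while that node is childless. This has probability at most $(T_1-T_0)/T_0=o(1)$. Abandonment in phase 3 implies $F\ge J$. Lemma 9 accounts for the threads with leaps. ∎

*Proof of Theorem 8.* Let $X_0$ be the set of all thread nodes in stages $1,\dots,J-1$. Let $X_g$ consist of stages $J$ and $J+1$ of thread $g$. Flagged nodes are False, so by Lemma 10 each lies in $D(X_0)$ or in $D(X_g)$ for a broken $g$. The same is true of the replaced nodes.

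By (6) and (8), $\mathbf Ew_T(X_0)=o(T)$ and $\mathbf Ew_T(X_g)^2=O(T^2/W^2)$. Lemma 10 and the Cauchy–Schwarz inequality give

$$\mathbf E\Bigl\{w_T(X_0)+\sum_{g\text{ broken}}w_T(X_g)\Bigr\}\le o(T)+\sqrt{o(W)\cdot O(T^2/W)}=o(T).$$

Without flags, the total weight at time $t$ would be at least $(1+\beta)t$. Flagging a node removes its own weight and at most $2\beta$ from its parents. So there is a deterministic $\xi=o(T)$ such that the following holds for all $t\le T$ with probability $1-o(1)$:

$$\text{at most }\xi\text{ nodes are flagged},\quad\text{at most }\xi\text{ are replaced},\quad Z_t\ge(1+\beta)(t-\xi). \tag{9}$$

Let $G_t$ be the event that (9) holds up to time $t$. Put

$$\Theta_t=\#\{\text{True nodes}\}+\beta\,\#\{\text{edges leaving True nodes}\}+(1+\beta)\bigl(\xi-\#\{\text{replaced nodes}\}\bigr).$$

On $G_t$, this bounds both the number and the weight of the True nodes. For large $T$, we have $\Theta_{T_1}\le3(1+2\beta)\alpha T$.

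After $T_1$, adversarial steps leave $\Theta_t$ unchanged. An honest step adds $1+\beta$ if its parent is True, and adds nothing otherwise. So at honest steps,

$$\mathbf E\{\Theta_t\mathbf 1_{G_t}\}\le\Bigl(1+\frac1{t-1-\xi}\Bigr)\mathbf E\{\Theta_{t-1}\mathbf 1_{G_{t-1}}\}.$$

By (7), the product of these factors is at most $3\alpha^{-(1-q)}$ for large $T$. Therefore

$$\mathbf E\{\Theta_T\mathbf 1_{G_T}\}\le9(1+2\beta)\alpha^qT\le\delta^2T/2.$$

Markov's inequality and (9) complete the proof. ∎

**Remark 2.** Let $p_e=1$, and treat no node as hasty. Opening all ancestors is then a sound check of cost at most $t+1$. It satisfies (5) with $S_t=Y_t=\nu=0$, so it achieves the rate $\rho$.

The adversary's second parent is essential. If $\Delta=1$, draw the radius with $\mathbf P\{K\ge j\}=2/(j+1)$ for $j\ge1$, at cost $O(\log t)$. A diligent author whose bad parent has depth $d$ then flags at least $d+2$ nodes, including her own, with probability $2/(d+2)$. So $b_t$ drops by at least $1$ in expectation at such a step. Thus (5) holds in expectation with $Y_t=0$, and this sound check achieves $\rho$ in expectation.

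## 5. Arbitrary growth with a waiting period

Call a node $v$ *patient* if $v+1\ge e^\gamma(u+1)$ for each of its parents $u$.

**Theorem 11 (Arbitrary growth).**

*(a) Let $p>0$, $q<1$ and $\gamma,\delta>0$. There is a check of bounded cost such that, for every growth rule and every adversary, the following holds almost surely at all large times $t$. All but $\delta t$ of the patient honest nodes that were born CT are True and will never be flagged. Moreover, at most $\delta t$ False nodes $u$ with $e^\gamma(u+1)\le t+1$ are live.*

*(b) Let $q=0$, $\varepsilon>0$, $p_e<1$ and $1\le g\le T$. There is a growth rule, in which each node has one parent that is either node $0$ or at least $g$ steps older, with the following property. Consider any procedure, even a centralized one with memory, that learns labels only by openings and makes at most $QT$ openings in expectation up to time $T$. For every integer $n\ge1$, the expected number of live True nodes at time $T$ is at most*

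$$1+\frac{QT}n+\frac g{\varepsilon(1-p_e)^n}.$$

*In particular, it is $o(T)$ if $Q=O(1)$ and $g=o(T)$.*

*Proof.* (a) Run Distrust with $\tau_t=\ln(t+1)$. This is a clock because $\eta_t\le1/t\le1/N_{t-1}$. The patient nodes are exactly those that are not hasty.

The sites are the parents, together with the live nodes among $n$ independent uniform draws from $\{0,\dots,t-1\}$. Lemma 5 applies with $L=\Delta+n$ and $c=p(1-q)$, whatever the growth rule.

Call $u$ *neglected* if no diligent author draws it at a step $s>u$ with $\tau_s-\tau_u<\gamma$. This has probability

$$\prod_{u<s<e^\gamma(u+1)-1}\Bigl(1-c\bigl(1-(1-1/s)^n\bigr)\Bigr)\longrightarrow e^{-cn\gamma}\qquad(u\to\infty).$$

The number of neglected nodes $u\le t$ depends on the independent coins and draws of $O(t)$ steps. Each step affects it by at most $n$. By the bounded differences inequality [McD89], a deviation of $t^{2/3}$ from its mean has probability $e^{-\Omega(t^{1/3})}$. So the number is $e^{-cn\gamma}t+o(t)$ almost surely.

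Call a bad node $u$ *overdue* if it is live at the start of a step $s$ with $\tau_s-\tau_u\ge\gamma$. Such a node was either neglected or was a site that was not cleared. So at most $e^{-cn\gamma}t+Y_t+o(t)$ nodes become overdue by time $t$.

A patient honest node with a bad parent has an overdue parent. If its author is diligent, then either this parent is flagged, which happens once per node, or $Y_t$ increases. Diligence is independent of the parents. By the strong law, the number of patient honest nodes with a bad parent is at most

$$\frac{e^{-cn\gamma}t+2Y_t}{p}+o(t).$$

All other patient honest CT nodes are good. The False nodes in the last claim of (a) are overdue. Choosing $n$ large, and then $k$ and $\ell$, proves both claims.

(b) Let the parent of $t$ be the newest live node $u\ge1$ with $u\equiv t\pmod g$, or node $0$ if there is none. By induction, the live nodes of each residue class are totally ordered by ancestry.

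Condition on the coins of the procedure, the diligence coins, and the results of all openings. These determine the graph and the flags, and the birth labels remain independent. Put $\theta=\varepsilon(1-p_e)^n$. By Bayes' rule, a live node $u\ge1$ that was opened at most $n$ times is CF with conditional probability at least $\theta$.

The $j$th such node in a residue class is therefore True with probability at most $(1-\theta)^j$. Each class contributes at most $1/\theta$ such True nodes in expectation. The expected number of nodes opened more than $n$ times is at most $QT/n$. Adding node $0$ gives the bound. ∎
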